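# Conjugated Exponential Families with Unrestricted Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex conjugate of a cumulant generating function is sometimes itself a cumulant generating function, and then it generates the conjugated exponential family. We ask when a family and its conjugate can both have all of $\mathbb R^d$ as parameter space. It is proved that in every dimension this happens only for the Gaussian location family. More generally, if the parameter space is $\mathbb R^d$ and the conjugated family exists, then the convex conjugate is quadratic on every line in the mean value space. It follows that the Gaussian location family is the only self-conjugated family with parameter space $\mathbb R^d$, whatever linear map is used to identify it with its conjugate. Among families with densities and with unrestricted natural and mean parameters, it is also the only one for which minimax prediction is Bayesian at even a single time horizon.

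## I. Introduction

We are interested in exponential families where the observation and the parameter can exchange roles. Let $\lambda$ be a positive measure on $\mathbb R^d$ that is not concentrated on a hyperplane. Unless otherwise stated we assume that
$$Z(\theta)=\int e^{\theta\cdot x}\,\mathrm d\lambda(x)$$
is finite for all $\theta\in\mathbb R^d$. The *cumulant generating function* is $A=\ln Z$, and the exponential family consists of the densities $p_\theta(x)=e^{\theta\cdot x-A(\theta)}$ with respect to $\lambda$. The *convex conjugate* of $A$ is
$$A^*(x)=\sup_\theta\{\theta\cdot x-A(\theta)\}.$$

The *mean value space* $M$ is the interior of the convex hull of the support of $\lambda$, and it is also the interior of $\{A^*<\infty\}$. The map $\nabla A:\mathbb R^d\to M$ is a real analytic bijection with inverse $\nabla A^*$, and both Hessians are positive definite [1, Ch. 9]. Thus $M=\mathbb R^d$ exactly when $\lambda$ is not concentrated on a half-space.

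Following Harremoës [2], we say that the *conjugated exponential family* exists if $A^*$ is a cumulant generating function on $M$. We will also allow positive multiples of $A^*$. Our assumption is therefore that, for some $r>0$ and some positive measure $\lambda^*$,
$$e^{rA^*(x)}=Z^*(x):=\int e^{x\cdot\theta}\,\mathrm d\lambda^*(\theta),\qquad x\in M. \tag{1}$$
For $r=1$, Letac [3] calls $\lambda^*$ a dual measure, and he constructs it or rules it out for many particular families. Yahata [4] determines the possible values of $r$ for the simple quadratic families.

Condition (1) arises in prediction. After observing $x^m=x_1,\dots,x_m$, the predictor with minimax regret at horizon $n$ is the *conditional normalized maximum likelihood* (CNML) predictor [5]. With $\bar x$ the average of $x_1,\dots,x_n$, its density is
$$p^n_{cnml}(x_{m+1}^n\mid x^m)\;\propto\;\max_\theta\prod_{i=1}^n p_\theta(x_i)=e^{nA^*(\bar x)},$$
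provided that it can be normalized. Bartlett et al. [6] found the 1-dimensional families for which CNML is Bayesian with one prior for all horizons, and [2] related this property to exact saddle point approximations for the conjugated family. Mixture representations at a fixed horizon, with possibly negative weights, were studied in [7].

It was proved in [2] that if $A$ is finite on $\mathbb R^d$ and $A^*=A\circ B$ with $B$ positive definite, then the family is Gaussian. That proof rests on Moreau's theorem that $\frac12\|x\|^2$ is the only convex function equal to its conjugate [8]. Convexity alone gives nothing for a general $B$. For instance, if $f=\cosh$, then $f(\theta_1)+f^*(\theta_2)$ is finite everywhere and becomes its own conjugate when the coordinates are swapped.

We ask whether any relation between $A$ and $A^*$ is needed at all. *If $A$ and $A^*$ are both everywhere finite cumulant generating functions, must the family be Gaussian?* To our knowledge this question has not been considered before. We show that the answer is yes, with no assumption of growth, absolute continuity or infinite divisibility.

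**Remark 1.** For $d=1$ the answer is easy. The derivatives of $A$ and $A^*$ extend to mutually inverse meromorphic functions on $\mathbb C$. They are therefore Möbius maps, and since they have no real poles they are affine. This argument fails for $d\ge2$, where even a gradient can be a transcendental automorphism of $\mathbb C^d$. An example is the gradient of $\theta_1\theta_2+e^{\theta_1}$. Restricting to a line does not help, because restriction does not commute with conjugation.

## II. Main results

We write $K=A^*$ and $T=M+i\mathbb R^d$. The dot product is extended bilinearly to $\mathbb C^d$. The function $Z$ is entire and $Z^*$ is holomorphic on $T$. Since the measures are positive,
$$|Z(\zeta)|\le Z(\operatorname{Re}\zeta),\qquad |Z^*(z)|\le Z^*(\operatorname{Re}z).$$

The proof of the theorem has three parts. First we show that $K$ is holomorphic on $T$ and satisfies two inequalities. Then we show that these inequalities prevent $K$ from resembling an exponential function on any line. Finally we show that, on a line where $K$ is not quadratic, it does resemble one somewhere.

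**Lemma 2.** *Assume (1). Then $K$ extends holomorphically to $T$, and for all $z\in T$*
$$\operatorname{Re}K(z)\le K(\operatorname{Re}z), \tag{2}$$
$$\operatorname{Re}\big(z\cdot\nabla K(z)-K(z)\big)\le A\big(\operatorname{Re}\nabla K(z)\big). \tag{3}$$

*Proof:* We show that $Z^*$ has no zeros in $T$, by a deformation argument of the kind used in Morse theory. The set $T_0=\{z\in T: Z^*(z)\neq0\}$ is connected, and $\Phi=\nabla Z^*/(rZ^*)$ is holomorphic on it. On $M$ we have $\Phi=\nabla K$, so
$$\nabla Z(\Phi(z))=Z(\Phi(z))\,z. \tag{4}$$
Since $Z$ is entire, the identity theorem extends (4) to $T_0$.

Consider the flow $\mathrm dz/\mathrm dt=-i\operatorname{Im}\Phi(z)$ on $T_0$. It keeps $x=\operatorname{Re}z$ fixed, and
$$\frac{\mathrm d}{\mathrm dt}\ln|Z^*(z)|=r\,\|\operatorname{Im}\Phi(z)\|^2 .$$
Along a trajectory $|Z^*|$ does not decrease, and $\nabla Z^*$ is bounded on $x+i\mathbb R^d$. Hence $\Phi$ stays bounded and the trajectory exists for all $t\ge0$. Since $|Z^*|\le Z^*(x)$, the integral of $\|\operatorname{Im}\Phi\|^2$ along the trajectory is finite. Therefore there are times $t_j\to\infty$ at which $\Phi$ converges to a real vector $\theta$. As $Z(\theta)>0$, equation (4) shows that $z(t_j)\to\nabla A(\theta)$. This limit is real, so $z(t_j)\to x$.

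Suppose that $Z^*$ has a zero. Take the complex line through this zero and a point of $M$. On it, a small circle around the zero lies in $T_0$, and $Z^*$ has positive winding number along this circle. Let $C\subset M$ be the compact set of real parts of points of the circle. The Hessian of $K$ is positive definite, so we can choose $\varepsilon>0$ and $q<1$ such that for all $x\in C$
$$\operatorname{Re}Z^*(x+iy)>0\ \text{ if }\|y\|\le\varepsilon,\qquad |Z^*(x+iy)|\le qZ^*(x)\ \text{ if }\|y\|=\varepsilon .$$
The set
$$N=\{x+iy:\ x\in C,\ \|y\|<\varepsilon,\ |Z^*(x+iy)|>qZ^*(x)\}$$
is open in $C+i\mathbb R^d$. No trajectory can leave $N$, and every trajectory starting on the circle enters $N$. By compactness the flow carries the whole circle into $N$ in finite time. There $\operatorname{Re}Z^*>0$, so the winding number is zero, which is a contradiction.

Since $T$ is convex, $K=r^{-1}\ln Z^*$ is holomorphic on $T$, and (2) follows from the bound on $|Z^*|$. The identity
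$$Z(\nabla K(z))=\exp\big(z\cdot\nabla K(z)-K(z)\big)$$
holds on $M$ and hence on $T$. Now (3) follows from the bound on $|Z|$. ∎

Let $x_0\in M$, $\theta_0=\nabla K(x_0)$ and $L>0$. The functions
$$\frac{K(x_0+z)-K(x_0)-\theta_0\cdot z}{L},\qquad \frac{A(\theta_0+L\theta)-A(\theta_0)-L\,x_0\cdot\theta}{L} \tag{5}$$
are again convex conjugates. Substitution shows that they satisfy (2) and (3), with $M-x_0$ in place of $M$. Both are non-negative for real arguments and vanish at $0$. We call them a *normalized pair*, and in the next lemma we denote them simply by $K$ and $A$.

The function $e^t-1-t$ is at most $t^2$ on $[-1,1]$ and takes the value $-2\pi i$ at $t=2\pi i$. The lemma says that a normalized $K$ cannot come close to doing the same.

**Lemma 3.** *Let $\delta=(4\pi)^{-200}/100$. Let $K,A$ be a normalized pair, and let $v\in\mathbb R^d$ satisfy $tv\in M$ and $K(tv)\le t^2$ for $-1\le t\le1$. Then*
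$$|K(2\pi iv)+2\pi i|>\delta .$$

*Proof:* Assume the opposite. Let $\mathcal E=\{(a,\alpha)\in\mathbb R^d\times\mathbb R:\alpha\ge K(a)\}$, which is closed and convex. We will use the following consequence of convexity. If $(a,\alpha),(b,\beta)\in\mathcal E$, $w\in M$, $p,q\ge0$ and $p+q<1$, then $pa+qb+(1-p-q)w\in M$ and
$$K\big(pa+qb+(1-p-q)w\big)\le p\alpha+q\beta+(1-p-q)K(w). \tag{6}$$

Put $c=(1+i)/4$. For $(a,\alpha),(b,\beta)\in\mathcal E$ and $s\in[\frac12,2\pi]$ define
$$z=ca+\bar cb+isv,\qquad W=c\alpha+\bar c\beta-K(z),$$
$$U=\operatorname{Re}W,\qquad V=\operatorname{Im}W,\qquad E=U+(V-2\pi)^2 .$$
Here $z\in T$, because $\operatorname{Re}z=(a+b)/4\in M$. We will minimize $s^{200}(E+\delta)$ over all these variables.

*Step 1: The minimum exists.* By (2) and convexity,
$$4U\ge\big(\alpha-2K(a/2)\big)+\big(\beta-2K(b/2)\big).$$
The tangent inequality at $a/2$ gives
$$\alpha-2K(a/2)\ge\tfrac a2\cdot\nabla K(a/2)-K(a/2)=A\big(\nabla K(a/2)\big)\ge0,$$
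and the same holds for $(b,\beta)$. In particular $0\le U\le E$.

Since $0\in M$, the function $A$ tends to infinity at infinity. A bound on $E$ therefore bounds $\nabla K(a/2)$. This confines $a/2=\nabla A(\nabla K(a/2))$ to a compact subset of $M$, and so it also bounds $\alpha$. The same applies to $(b,\beta)$. Thus the sublevel sets of $E$ are compact, and the minimum is attained.

At $a=b=0$, $\alpha=\beta=0$, $s=2\pi$, our assumption gives $E\le2\delta$. Hence at a minimizer
$$E\le 3\delta\,(4\pi)^{200}<\tfrac1{32}. \tag{7}$$
From now on we fix a minimizer and write $\zeta=\nabla K(z)=\theta+i\eta$ with $\theta,\eta$ real.

*Step 2: A derivative bound.* By (2) and (6) with $w=0$, the holomorphic function
$$F(t)=(c+t)\alpha+\bar c\beta-K(z+ta)$$
has non-negative real part on the disc $|t|<\frac14$. Carathéodory's inequality gives $|F'(0)|\le 8\operatorname{Re}F(0)$. This and the same argument for $b$ give
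$$|\zeta\cdot a-\alpha|\le8U,\qquad|\zeta\cdot b-\beta|\le8U. \tag{8}$$

*Step 3: Variation in $\mathcal E$.* Put $\gamma=2(V-2\pi)$ and $\omega=1-i\gamma$. Then $|\gamma|\le2\sqrt E<\frac12$, and $\mathrm dE=\operatorname{Re}(\omega\,\mathrm dW)$ with
$$\mathrm dW=c\,(\mathrm d\alpha-\zeta\cdot\mathrm da)+\bar c\,(\mathrm d\beta-\zeta\cdot\mathrm db)-i\,(v\cdot\zeta)\,\mathrm ds. \tag{9}$$
The numbers $\operatorname{Re}(\omega c)=(1+\gamma)/4$ and $\operatorname{Re}(\omega\bar c)=(1-\gamma)/4$ are positive. Define
$$\theta_1=\frac{\operatorname{Re}(\omega c\zeta)}{\operatorname{Re}(\omega c)}=\theta-\frac{1-\gamma}{1+\gamma}\,\eta,\qquad \theta_2=\frac{\operatorname{Re}(\omega\bar c\zeta)}{\operatorname{Re}(\omega\bar c)}=\theta+\frac{1+\gamma}{1-\gamma}\,\eta .$$
Moving $(a,\alpha)$ towards any $(a',\alpha')\in\mathcal E$ cannot decrease $E$. By (9) this means that $\theta_1\cdot a'-\alpha'\le\theta_1\cdot a-\alpha$. Taking the supremum over $\mathcal E$, and using (8) and $|\omega c|\le4\operatorname{Re}(\omega c)$, we get
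$$A(\theta_1)=\theta_1\cdot a-\alpha=\frac{\operatorname{Re}\big(\omega c\,(\zeta\cdot a-\alpha)\big)}{\operatorname{Re}(\omega c)}\le32U .$$
In the same way $A(\theta_2)\le32U$. The point $\theta$ lies on the segment from $\theta_1$ to $\theta_2$, so
$$A(\theta)\le32U. \tag{10}$$

*Step 4: Variation of $s$.* By the definitions of $z$ and $W$,
$$z\cdot\zeta-K(z)=W+c(\zeta\cdot a-\alpha)+\bar c(\zeta\cdot b-\beta)+is\,v\cdot\zeta .$$
The real part of the left side is at most $32U$, by (3) and (10). The real part of the right side is at least $U-6U-s\,v\cdot\eta$, by (8) and $16|c|<6$. Hence
$$s\,v\cdot\eta\ge-37E .$$
For $0<t\le1$ we also have
$$\pm t\,v\cdot\theta\le A(\theta)+K(\pm tv)\le32E+t^2 .$$
Optimizing over $t$, which is possible by (7), gives $|v\cdot\theta|\le12\sqrt E$. Now (9) yields
$$s\,\frac{\partial E}{\partial s}=s\,(v\cdot\eta-\gamma\,v\cdot\theta)\ge-37E-48\pi E\ge-190E .$$
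The derivative of $s^{200}(E+\delta)$ with respect to $s$ is therefore positive at the minimizer. This forces $s=\frac12$.

*Step 5: The contradiction.* On the strip $|\operatorname{Re}t|<1$ define
$$G(t)=\frac{1+t}4\,\alpha+\frac{1-t}4\,\beta+\frac12-K\Big(\frac{1+t}4\,a+\frac{1-t}4\,b+\frac t2\,v\Big).$$
By (2) and (6) with $w=(\operatorname{Re}t)v$, this function is holomorphic with positive real part. Moreover $G(0)$ is real, and $G(i)=W+\frac12$ because $s=\frac12$.

Give the right half-plane the hyperbolic metric $|\mathrm du|/\operatorname{Re}u$. The distance from a point $u$ to the positive real axis is then $\operatorname{arsinh}(|\operatorname{Im}u|/\operatorname{Re}u)$. The map $t\mapsto e^{i\pi t/2}$ takes the strip conformally onto the half-plane, and it shows that $0$ and $i$ are at distance $\pi/2$ in the strip. The Schwarz–Pick lemma now gives
$$|V|\le\sinh(\pi/2)\,\big(U+\tfrac12\big)<2 .$$
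But (7) gives $|V-2\pi|<1$, which is a contradiction. ∎

The next lemma combines classical ideas. The polynomial case goes back to Marcinkiewicz [9], and the transcendental case is a simple form of Wiman–Valiron theory [10]. We include the proof.

**Lemma 4.** *Let $g$ be an entire function that is real and convex on $\mathbb R$ and satisfies $\operatorname{Re}g(t)\le g(\operatorname{Re}t)$. Then either $g$ is a polynomial of degree at most 2, or there are real numbers $t_j,\rho_j$ with $g(t_j)>0$ such that*
$$g(t_j+\rho_jt)/g(t_j)\to e^t$$
*locally uniformly on $\mathbb C$.*

*Proof:* If $g$ is a polynomial with leading term $\kappa t^n$, then $\kappa\cos n\varphi\le\kappa\cos^n\varphi$ for all real $\varphi$. For $n\ge3$ this fails at $\varphi=2\pi/n$ if $\kappa>0$, and at $\varphi=\pi/n$ if $\kappa<0$.

Let $g$ be transcendental, and put $h(u)=\ln\max_{|t|=e^u}|g(t)|$. The function $h$ is convex, and its right derivative $\nu$ is positive and tends to infinity. For each $j\geq1$ there is $u\ge j$ such that
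$$\nu\big(u+2j/\nu(u)\big)\le(1+1/j)\,\nu(u).$$
Otherwise iteration of $u\mapsto u+2j/\nu(u)$ would give a bounded sequence on which $\nu$ grows geometrically. For such a $u$ put $\nu_j=\nu(u)$ and $u_j=u+j/\nu_j$. Then $\nu_j\to\infty$, and
$$h(u_j+x/\nu_j)-h(u_j)\to x$$
locally uniformly on $\mathbb R$.

Let $t_j$ be any complex numbers with $|t_j|=e^{u_j}$ and $|g(t_j)|\sim e^{h(u_j)}$. The functions $g(t_je^{t/\nu_j})/g(t_j)$ are locally bounded. Each subsequential limit equals $1$ at $0$ and has modulus at most $e^{\operatorname{Re}t}$. By Montel's and Liouville's theorems,
$$g(t_je^{t/\nu_j})/g(t_j)\to e^t \tag{11}$$
locally uniformly.

First apply (11) to points of maximum modulus, with $t\in i[-\pi,\pi]$. This gives points on the circles $|t|=e^{u_j}$ at which $\operatorname{Re}g\sim e^{h(u_j)}$. By the assumed inequality and convexity, $g$ is at least as large at one of the two real points $\pm e^{u_j}$. We may therefore take $t_j$ real, with $g(t_j)\sim e^{h(u_j)}$. Since $\nu_j\ln(1+t/\nu_j)\to t$, the lemma follows from (11) with $\rho_j=t_j/\nu_j$. ∎

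**Theorem 5.** *Assume that the cumulant generating function $A$ is finite on $\mathbb R^d$, and that some positive multiple of $A^*$ is a cumulant generating function on $M$. Then $A^*$ is a quadratic polynomial on every line contained in $M$. If $M=\mathbb R^d$, then the family is a Gaussian location family.*

*Proof:* Let the line $x+\mathbb Rv$ be contained in $M$. By Lemma 2 the function $g(t)=K(x+tv)$ satisfies the assumptions of Lemma 4. Suppose that it is not a polynomial of degree at most 2, and take $t_j,\rho_j$ from that lemma.

Let $K_j$ be the normalization (5) with $x_0=x+t_jv$ and $L=g(t_j)$, and put $v_j=\rho_jv$. Then
$$K_j(tv_j)=\frac{g(t_j+\rho_jt)-g(t_j)-\rho_jg'(t_j)\,t}{g(t_j)}\to e^t-1-t$$
locally uniformly on $\mathbb C$. All these functions have a double zero at $0$, so the convergence persists after division by $t^2$. On $[-1,1]$ we have $(e^t-1-t)/t^2\le e-2<1$. Thus $K_j(tv_j)\le t^2$ on $[-1,1]$ for large $j$, while $K_j(2\pi iv_j)\to-2\pi i$. This contradicts Lemma 3.

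If $M=\mathbb R^d$, then every third directional derivative of $A^*$ vanishes. Hence $A^*$ is a quadratic polynomial with positive definite Hessian, and so is $A$. Since $A$ determines $\lambda$, this measure is a multiple of a Gaussian distribution. ∎

## III. The Gaussian location family

A Gaussian location family has a conjugated family, and this is again Gaussian. By Theorem 5 there is no other example with both parameter spaces equal to $\mathbb R^d$. For instance, let $\lambda$ have density $\exp(-\|x\|^4)$, or let it be a non-trivial finite mixture of non-degenerate Gaussian distributions. Then no positive multiple of $A^*$ is a cumulant generating function.

We can also remove positive definiteness from the characterization in [2].

**Corollary 6.** *Assume that $A$ is finite on $\mathbb R^d$, and that $A^*-A\circ B$ is an affine function for some invertible affine map $B$. Then the family is a Gaussian location family.*

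*Proof:* Composition with an affine map and addition of an affine function preserve cumulant generating functions. Hence $A^*$ is an everywhere finite cumulant generating function, and Theorem 5 applies. ∎

The results on prediction in [2] and [6] assume that one prior works for all horizons, which allows an asymptotic expansion in $n$. In the next corollary a single horizon is enough, and the mixing distribution may depend on both the horizon and the past.

**Corollary 7.** *Assume that $A$ is finite on $\mathbb R^d$, that $M=\mathbb R^d$, and that $\lambda$ has a Lebesgue density. Then the following conditions are equivalent:*

- *The family is a Gaussian location family.*
- *For all $n>m\ge1$ and all $x^m$, CNML equals Bayesian prediction with Jeffreys' prior.*
- *For some $n>m\ge1$ and some $x^m$, CNML is defined and there is a probability measure $\pi$ such that, $\lambda^{n-m}$-almost everywhere,*
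$$p^n_{cnml}(x_{m+1}^n\mid x^m)=\int\prod_{i=m+1}^np_\theta(x_i)\,\mathrm d\pi(\theta).$$

*Proof:* For a Gaussian location family Jeffreys' prior is Lebesgue measure, and $\int\prod_{i=1}^np_\theta(x_i)\,\mathrm d\theta$ is a constant multiple of $e^{nA^*(\bar x)}$. This gives the second condition, which is well known [2], [6]. The second condition implies the third.

Assume the third condition and put $u=x_1+\dots+x_m$. Then, for a constant $C>0$,
$$C\,e^{nA^*(\bar x)}=\int e^{n\theta\cdot\bar x}\,e^{-\theta\cdot u-(n-m)A(\theta)}\,\mathrm d\pi(\theta).$$
This holds for almost every $\bar x$ with respect to the image of $\lambda^{n-m}$. That image has a Lebesgue density and is not concentrated on a half-space. So the set where equality holds has positive Lebesgue measure, and its convex hull is $\mathbb R^d$.

The right side is the Laplace transform of a positive measure, so it is finite on a convex set, and hence everywhere. Both sides are then real analytic on $\mathbb R^d$, and they must agree everywhere. This is (1) with $r=n$, and Theorem 5 gives the first condition. ∎

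## IV. The Poisson and Landau families

The Poisson family has $A(\theta)=e^\theta$ and $A^*(x)=x\ln x-x$ on $M=(0,\infty)$. The latter is the cumulant generating function of a reflected Landau distribution [3, Sec. 4]. So the condition $M=\mathbb R^d$ cannot be dropped from the second statement of Theorem 5.

Now exchange the two families. The Landau family has mean value space $\mathbb R$, its conjugated family exists, and its convex conjugate is $e^x$. Its parameter space is a half-line, so the assumption that $A$ is finite everywhere cannot be dropped either. Here the convex conjugate is exactly the exponential function that Lemma 3 excludes. It satisfies (2), but (3) fails at $z=is$ for $s$ slightly less than $2\pi$.

## V. The Poisson mixture of Gaussians

One might expect that a line in $M$ forces the family to be a product with a Gaussian factor. We show that this is false. Let $X_2$ be Poisson distributed, and given $X_2$ let $X_1$ be Gaussian with mean $0$ and variance $1+X_2$. With a suitable scaling of the base measure,
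$$A(\theta)=\frac{\theta_1^2}2+\exp\Big(\theta_2+\frac{\theta_1^2}2\Big),\qquad A^*(x)=\frac{x_1^2}{2(1+x_2)}+x_2\ln x_2-x_2,$$
and $M=\mathbb R\times(0,\infty)$.

Put $f(t)=t\ln t-t+\frac12\ln(1+t)$ for $t>0$. Then
$$f''(t)=\int_0^\infty e^{-tu}\big(1-\tfrac12ue^{-u}\big)\,\mathrm du$$
is the Laplace transform of a positive measure. By the Lévy–Khintchine formula, $f$ is a cumulant generating function (see [3, Sec. 3.1]). Furthermore,
$$e^{A^*(x)}=e^{f(x_2)}\int_{\mathbb R}\exp\Big(x_1y-\frac{(1+x_2)y^2}2\Big)\frac{\mathrm dy}{\sqrt{2\pi}} .$$
This is a product of two Laplace transforms of positive measures, so the conjugated family exists.

As Theorem 5 requires, $A^*$ is quadratic on each line in $M$. Its second derivative along such a line is $1/(1+x_2)$, which changes from line to line. With a Gaussian factor this second derivative would be constant. Hence the first statement of Theorem 5 cannot be strengthened to a product decomposition.
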